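# Prevalent Information Without a Mortality Model - an Efficient Pairwise Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Biobank participants are recruited in mid-life, and some of them, the "prevalent" cases, were diagnosed before they entered. Keret and Gorfine brought these cases into a Cox regression for the age at onset by swapping outcomes within pairs. The odds of their swap depend on mortality and censoring, which must be modeled, and we show that a wrong mortality model can create an association where there is none. We ask whether some swaps need no such models, and how much information they recover. We give three pairwise comparisons that contain no nuisance parameter. We prove that they span the efficient score when mortality is unspecified, and recruitment and censoring are unspecified within finitely many covariate strata. The resulting estimator attains the semiparametric efficiency bound without smoothness assumptions, and strictly improves on the partial likelihood. We also determine the size of the improvement. For a rare disease in a steady state, $n_I$ incident and $n_P$ prevalent cases are worth about $n_I/2+\sqrt{n_I^2/4+n_In_P}$ incident cases. For any disease, as the follow-up length $c$ shrinks, the efficient information is of order $\sqrt c$, against $c$ for the partial likelihood.

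**keywords:** Biobank; Illness-death model; Left truncation; Pairwise estimating equations; Prevalent; Semiparametric efficiency.

## 1 Introduction

A biobank records the age at disease onset in two ways. Incident cases are diagnosed during follow-up. Prevalent cases were diagnosed earlier, and appear in the data only because they survived until recruitment. The partial likelihood (PL) with risk-set adjustment uses only the incident onsets. In the UK Biobank (UKB) study of urinary bladder cancer (UBC) by Keret and Gorfine (2023), henceforth KG, this means discarding 637 of 1,761 onsets.

KG recovered these onsets with a pairwise pseudolikelihood, which compares each pair of participants with the same pair after their outcomes are exchanged. The number of replicated genetic associations rose from six to eleven. However, the odds of the exchange involve the hazards of death before onset, death after onset and censoring, and KG fit a Cox model to each. The PL needs none of these models. It is therefore unclear how much of the gain comes from the prevalent cases and how much from the added assumptions.

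This suggests two questions. Are there exchanges within pairs whose odds involve no nuisance parameter at all? If so, how much of the prevalent information do they recover? We show that they exist, and that they recover everything that is available without a mortality model.

### 1.1 Related Work

Conditional likelihood methods for prevalent and incident cases (Saarela et al., 2009; Vakulenko-Lagun and Mandel, 2016) model all transitions of the illness-death process. So does the method of KG, which builds on Liang and Qin (2000). For case-control sampling, Maziarz et al. (2019) use a parametric model for survival after onset and compare the value of prevalent and incident cases by simulation, while Mandal et al. (2020) use a Cox model.

Inverse probability weighting (Copas and Farewell, 2001) needs an estimated recruitment distribution and a positivity condition. Gorfine et al. (2025) and Zucker and Gorfine (2026) estimate the cumulative incidence nonparametrically from biobank data, the latter through a kernel estimate of survival after onset. These two works do not treat regression. Wang et al. (2024) and Morenz et al. (2024) develop efficiency theory for a single left-truncated event time, where no onset is reported retrospectively.

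Our construction borrows several ideas. Exchanging truncation times between comparable observations underlies the independence tests of Tsai (1990) and Efron and Petrosian (1992). Huang and Qin (2013) and Wu et al. (2018) use pairs of truncation times to improve regression estimators for the truncated event itself. Adding mean-zero censoring terms to gain efficiency is due to Robins and Rotnitzky (1992). We combine our equations by the generalized method of moments (Hansen, 1982), regularized in the manner of Carrasco and Florens (2000), and we subsample pairs as KG do.

### 1.2 Our Contribution

We compare the histories of two participants at three moments: when one of them is recruited, when one is censored, and when one is diagnosed. Each comparison has mean exactly zero and contains no unknown function. Our main result, Theorem 1, is that together they span the efficient score. Hence triplets, full permutations and all other regular procedures have nothing to add in this model. Theorem 2 gives an estimator that attains the bound, with a closed-form variance estimate. To our knowledge, neither the bound nor such an estimator was previously available.

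Theorems 3 and 4 quantify the gain over the PL. It is explicit for rare diseases, and unbounded as follow-up becomes short.

## 2 Methodology

Let $T_1$ and $T_2$ be the ages at onset and at death, with $T_1=\infty$ for a disease-free death, and let $Z\in\mathbb R^p$ be time-fixed covariates. The states healthy, diseased and dead are numbered 1, 2 and 3. The onset hazard is
$$h_{12}(t|z)=h_{012}(t)e^{\beta^Tz},$$
with true coefficient $\beta^o$. The baseline $h_{012}$ is unspecified. So are the hazard $h_{13}(u|z)$ of disease-free death and the hazard $h_{23}(u|z,t)$ of death at age $u$ after onset at age $t$. Write $S_1(u|z)$ for the probability of being alive and healthy at age $u$, and $S_{23}(u|z,t)$ for the survival function after onset.

Each person has a recruitment age $R$ and a censoring age $C$, with $\tau_L\le R<C\le\tau_U$, and is sampled only if $T_2>R$. We write $\Pr^*$ and $\mathbb E^*$ for the population, $\mathbb E$ for the sampled law, and $\alpha=\Pr^*(T_2>R)$. The data are $n$ independent copies of $O=(Z,R,V,\Delta_1,W,\Delta)$, where
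$$V=\min(T_1,T_2,C),\quad \Delta_1=I(V=T_1),\quad W=\min(T_2,C),\quad \Delta=I(W=T_2).$$
Let $\Delta_2=\Delta(1-\Delta_1)$, $Y(u)=I(R<u\le W)$ and $Y_1(u)=I(R<u\le V)$.

We assume that $(R,C)$ is independent of $(Z,T_1,T_2)$ in the population, given a stratum $s(Z)$ with finitely many values. For discrete covariates one can take $s(Z)=Z$, which is ordinary conditional independence. The joint law of $(R,C)$ within each stratum is unknown, and $C$ may depend on $R$, as it does when everyone is followed for the same time. Let $G$ and $G_C$ be the population laws of $R$ and $C$ in a stratum, and let
$$\pi(u|z)={\Pr}^*(R\le u<C\mid Z=z).$$
We often suppress $z$ and the stratum. The full assumptions, A.1–A.4, are listed in Appendix A.1, and all proofs are in Appendix A.2.

The simulations of KG suggested that their estimator is insensitive to the mortality model. This does not hold in general.

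**Proposition 1.** *There is a law satisfying A.1–A.4, with binary $Z$ and $\beta^o=0$, under which the KG estimator is inconsistent. With $Z$ as the only covariate in the nuisance models, $\Pr(|\widehat\beta^{KG}|\ge\delta)\to1$ for some $\delta>0$.*

In the example, $Z$ affects only the mortality of patients who are older than the last recruitment age. The fitted Cox model spreads this effect over all ages, and so corrects for a selection that never occurred.

### 2.1 The Proposed Approach

The history of a living person at age $u$ is summarized by $X(u)=(Z,\min(T_1,u))$, which is observed for every $u\le W$.

Suppose that participant $i$ is recruited at age $u$, and participant $j$ of the same stratum is under observation at age $u$. Both are random draws from the members of that stratum who are alive at $u$. Exchanging $X_i(u)$ and $X_j(u)$ therefore has odds one, whatever the hazards are. The same holds when $i$ is censored at $u$. When $i$ is diagnosed at $u$ during follow-up and $j$ is healthy and under observation, the odds that it was $i$ rather than $j$ are $e^{\beta^T(Z_i-Z_j)}$.

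For a bounded function $\phi$, let $\delta_{ij}\phi(u)=\phi\{u,X_i(u)\}-\phi\{u,X_j(u)\}$, and define
$$
\begin{aligned}
\psi^R_{ij}(\phi)&=I\{s(Z_i)=s(Z_j)\}\,Y_j(R_i)\,\delta_{ij}\phi(R_i),\\
\psi^C_{ij}(\phi)&=I\{s(Z_i)=s(Z_j)\}\,(1-\Delta_i)\,Y_j(W_i)\,\delta_{ij}\phi(W_i),\\
\psi^O_{ij}(\phi;\beta)&=\Delta_{1i}\,I(R_i<V_i)\,Y_{1j}(V_i)\,e^{\beta^TZ_j}\,\delta_{ij}\phi(V_i).
\end{aligned}\tag{1}
$$

**Lemma 1.** *Under A.1–A.4, the three kernels in Eq.(1) have mean zero at $\beta=\beta^o$.*

The onset kernel $\psi^O$ is a Mantel–Haenszel form of the PL score, and uses incident onsets only. The other two kernels do not contain $\beta$, and serve as control variates. For instance, $\psi^R$ balances a prevalent recruit who meets a healthy cohort member against a healthy recruit who meets a diagnosed one. A chance excess of incident cases among carriers of a variant upsets this balance, and can then be subtracted from the onset equations.

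### 2.2 Estimation of $\beta$

Fix functions $\phi_1,\phi_2,\ldots$ with $|\phi_l|\le1/l$, whose span is dense in $L^2(\mu)$ for every finite Borel measure $\mu$ on the bounded range of $(u,X(u))$. Rescaled monomials are one choice.

Let $\Psi_{ij}(\beta)\in\mathbb R^{3m_n}$ stack the symmetrized kernels $\psi_{ij}+\psi_{ji}$ of the three types, for $\phi_1,\ldots,\phi_{m_n}$. With indices taken modulo $n$ and $K_n<n/2$, put
$$\widehat\xi_i(\beta)=\frac1{2K_n}\sum_{0<|j-i|\le K_n}\Psi_{ij}(\beta),\qquad U(\beta)=\frac1{2n}\sum_{i=1}^n\widehat\xi_i(\beta).$$
Let $\widetilde\beta$ be the risk-set adjusted PL estimator. For a ridge parameter $\lambda_n>0$, define
$$\widehat B=-\frac{\partial U(\widetilde\beta)}{\partial\beta^T},\qquad \widehat\Sigma=\frac1n\sum_{i=1}^n\widehat\xi_i(\widetilde\beta)^{\otimes2},\qquad \widehat\gamma=(\widehat\Sigma+\lambda_nI)^{-1}\widehat B,\qquad \widehat{\mathcal I}=\widehat\gamma^T\widehat B .$$
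The proposed estimator is
$$\widehat\beta=\widetilde\beta+\widehat{\mathcal I}^{-1}\widehat\gamma^TU(\widetilde\beta).\tag{2}$$
It uses $nK_n$ pairs and linear algebra. No hazard, survival function or recruitment distribution is estimated.

### 2.3 Asymptotic Results and Variance Estimation

Let $\ell^{\rm eff}$ be the efficient score for $\beta$ in the model A.1–A.4, and let $\mathcal I^{\rm eff}=\mathbb E(\ell^{\rm eff})^{\otimes2}$. By the convolution theorem, no regular estimator has a limiting covariance smaller than $(\mathcal I^{\rm eff})^{-1}$. An estimator with influence function $(\mathcal I^{\rm eff})^{-1}\ell^{\rm eff}$ is regular and attains this bound (van der Vaart, 1998, Sections 25.3–25.4).

Let $\mathcal N$ be the closed linear span of the Hájek projections $\mathbb E(\psi_{ij}+\psi_{ji}\mid O_i)$ at $\beta^o$, over the three kernels and all $\phi_l$.

**Theorem 1.** *Under A.1–A.4, every component of $\ell^{\rm eff}$ belongs to $\mathcal N$.*

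**Theorem 2.** *Under A.1–A.4, if $m_n\to\infty$, $\lambda_n\to0$ and $K_n\lambda_n^4\to\infty$, then*
$$\sqrt n(\widehat\beta-\beta^o)=\frac1{\sqrt n}\sum_{i=1}^n(\mathcal I^{\rm eff})^{-1}\ell^{\rm eff}(O_i)+o_p(1)\xrightarrow{D}N\{0,(\mathcal I^{\rm eff})^{-1}\},$$
*and $\widehat{\mathcal I}\xrightarrow{p}\mathcal I^{\rm eff}$.*

Thus a single estimator is efficient at every law in the model, and $\widehat{\mathcal I}^{-1}/n$ estimates its variance without a bootstrap. Let $\mathcal I^{PL}$ denote the PL information.

**Corollary 1.** *Under A.1–A.4, $\mathcal I^{\rm eff}-\mathcal I^{PL}$ is positive semidefinite. It is positive definite if $\Pr^*(R>\tau_L)>0$ and the recruitment laws of the strata have the same null sets.*

## 3 The Size of the Efficiency Gain

For a positive function $\omega(t|z)$, define
$$A[\omega]=\frac1\alpha\,\mathbb E^*\!\int_{\tau_L}^{\tau_U}\{Z-e_\omega(t)\}^{\otimes2}\,\omega\,S_1h_{12}\,dt,\qquad e_\omega(t)=\frac{\mathbb E^*(Z\,\omega\,S_1h_{12})}{\mathbb E^*(\omega\,S_1h_{12})},$$
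where $\omega$, $S_1$ and $h_{12}$ are evaluated at $(t|Z)$. This is the Cox information of a study that observes prospectively a fraction $\omega$ of the onsets.

An onset at age $t$ is recorded as incident with probability $\pi(t)$, so $\mathcal I^{PL}=A[\pi]$. It is recorded as prevalent with probability
$$\pi_P(t)=\int_{(t,\tau_U]}S_{23}(r|z,t)\,G(dr).$$
Counting prevalent cases at full value would give $A[\pi+\pi_P]$. The next theorem shows that $\pi_P$ should be replaced by
$$\Gamma(t|z)=\min_{f:\,f(t)=1}\left\{\int_{(t,\tau_U]}S_{23}\,f^2\,dG+\int_t^{\tau_U}\frac{\pi S_{23}}{h_{23}}\,(f')^2\,du\right\},\tag{3}$$
where the minimum is over absolutely continuous $f$.

Eq.(3) is the lowest cost of hiding an increase in incidence behind an increase in mortality after onset. The first term is the evidence left in the number of prevalent recruits, and the second is the evidence left in the observed deaths. Taking $f=1$ shows that $\Gamma\le\pi_P$.

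Put $\Omega=\pi+\Gamma$. Let $\varrho=\sup_{u,z}\Pr^*(T_1<u<T_2|z)/S_1(u|z)$ be the largest prevalence odds, and let
$$\varepsilon_1=\sup\frac{h_{12}}{h_{13}},\qquad \varepsilon_2=\varrho\max\left(1,\sup\frac{h_{12}+h_{13}}{h_{23}}\right)+\left(\varrho\sup\frac{h_{12}}{h_{23}}\right)^{1/2}.$$
The suprema run over ages in $[\tau_L,\tau_U]$, and hazards are compared at the same age and covariates.

**Theorem 3.** *Under A.1–A.4,*
$$(1+\varepsilon_2)^{-1}A[\Omega]\preceq\mathcal I^{\rm eff}\preceq(1+\varepsilon_1)A[\Omega].$$

If $h_{012}$ is multiplied by a small $\epsilon$, both constants are $O(\epsilon)$ and $\Omega$ is unchanged. So $A[\Omega]$ is the efficient information for a rare disease. The proof of the upper bound holds the law of $(R,C)$ fixed, so knowing that law would add almost nothing. Onsets before $\tau_L$ do not appear in $A[\Omega]$.

Under steady recruitment, $\Omega$ is governed by a quadratic equation.

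**Corollary 2.** *Fix $(t,z)$. Suppose that $G$ has constant density $g$ on $(t,r_1)$ and no mass on $[r_1,\tau_U]$, and that $\pi$ is constant on $[t,r_1)$.*

*(a) If $h_{23}(\cdot|z,t)$ is nondecreasing, then $\Omega(\Omega-\pi)\ge\pi\,\pi_P$.*

*(b) If it is nonincreasing on $(t,\infty)$, then $\Omega(\Omega-\pi)\le\pi\,g\int_t^\infty S_{23}\,du$.*

For a constant hazard $h$ both parts apply, and the ratio of the two bounds is $1-e^{-h(r_1-t)}$. Away from the last recruitment age we therefore obtain
$$\Omega\approx\pi/2+\sqrt{\pi^2/4+\pi\,\pi_P}.\tag{4}$$
With equally many prevalent and incident cases, the efficiency relative to the PL is $(1+\sqrt5)/2$ rather than 2. When prevalent cases dominate, the effective number of cases is about the geometric mean of the two counts.

This square-root behavior requires neither a rare disease nor a steady state. Fix the hazards and the law of $Z$, and consider laws of $(R,C)$ indexed by $c$. Suppose that, in each stratum, $G$ has a density $g_c$ on $(\tau_L,\tau_U)$, and that
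$$g_c\to g,\qquad \pi/c\to g\qquad\text{uniformly as }c\to0,\tag{5}$$
where $g$ is continuous and positive on $[\tau_L,\tau_U]$. This describes a cohort recruited with density $g$ and followed for $c$ years.

**Theorem 4.** *Assume A.1–A.4 for each $c$, Eq.(5), and that $h_+(t|z)=\lim_{u\downarrow t}h_{23}(u|z,t)$ exists. Then, as $c\to0$,*
$$\mathcal I^{PL}=c\,\{A[g]+o(1)\},\qquad \mathcal I^{\rm eff}=\sqrt c\,\left\{A\big[g/\sqrt{h_+}\big]+o(1)\right\}.$$

If $h_+$ is constant, the efficiency of $\widehat\beta$ relative to the PL is asymptotic to $(ch_+)^{-1/2}$.

An informal calculation explains the exponent. Using the onsets from the $L$ years before recruitment gives a relative variance of order $1/(gL)$. Correcting for deaths during those years adds a term of order $h_+L/(gc)$. The two balance at $L=\sqrt{c/h_+}$.

## 4 UKB - UBC Illustration

KG report 1,124 incident and 637 prevalent UBC cases. Inserting these counts in Eq.(4) gives 1,578 effective cases, so each prevalent case is worth about 0.71 incident cases. The implied efficiency relative to the PL is 1.40, against 1.57 at full value.

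The standard errors reported by KG are about 0.030 for the PL and 0.025–0.026 for their estimator, a variance ratio of 1.33–1.44. This suggests that most of their gain is available without mortality models. The comparison is only indicative, because the UKB is not in a steady state and we used published counts rather than individual data.

## 5 Discussion

Pairwise comparisons made at recruitment, censoring and onset are free of nuisance parameters, and they exhaust the information about $\beta$ when mortality is unspecified. An estimator based on a correct mortality model can have a smaller variance, but it is then not regular once that model is dropped.

Three limitations remain. First, recruitment and censoring may depend on the covariates only through finitely many strata, whereas KG allow dependence on continuous covariates. Matching pairs on such covariates is a natural extension that we have not analyzed. Second, our results are asymptotic. We report no simulations, and the choice of $\phi_l$, $m_n$ and $\lambda_n$ in finite samples needs study. Third, like KG, we assume that disease history does not affect the willingness to participate. This can be checked with $\psi^R$, whose mean is zero under the model whatever the value of $\beta$.

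## Appendix A

### A.1 Assumptions and Notation

- **A.1** $Z$ is bounded and has a nonsingular covariance matrix.
- **A.2** Up to age $\tau_U$, the functions $h_{012}$, $h_{13}$ and $h_{23}$ are measurable, bounded and bounded away from zero.
- **A.3** The known function $s(Z)$ takes finitely many values. In the population, $(R,C)$ is independent of $(Z,T_1,T_2)$ given $s(Z)$.
- **A.4** $\tau_L\le R<C\le\tau_U<\infty$, and $\pi$ is bounded away from zero on $[\tau_L,\tau_U)$.

Assumption A.4 says that risk sets are not empty. It can be arranged by choosing an age window, replacing $(R,C)$ with $(\max(R,\tau_L),\min(C,\tau_U))$, and dropping those never observed in the window. Efficiency then refers to these data. The assumptions imply that $\mathcal I^{PL}$ is nonsingular and that $\widetilde\beta-\beta^o=O_p(n^{-1/2})$ (Andersen and Gill, 1982).

For $k\in\{12,13,23\}$, let $N_k^*$ count transition $k$ from birth, and let $M_k^*$ be its population martingale. The observed versions are $dN_k=Y\,dN_k^*$ and $dM_k=Y\,dM_k^*$. Given $(R,C,X(R))$, the $M_k$ are orthogonal martingales. Note that $d\pi=dG-dG_C$, and that $\pi(u-)=\Pr^*(R<u\le C|Z)$.

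For a stratum $s$, define
$$\mu_{u,s}(\phi)=\alpha^{-1}\mathbb E^*\big[\phi\{u,X(u)\}\,I\{T_2>u,\ s(Z)=s\}\big].$$
We call $\varphi(u,x)$ *centered* if $\mu_{u,s}(\varphi)=0$ for all $u$ and $s$. We call $b(u,z)$ *onset-centered* if $\mathbb E\{Y_1(u)e^{\beta^{oT}Z}b(u,Z)\}=0$ for almost all $u$. Along a path we abbreviate $\varphi\{u,X(u)\}$ to $\varphi(u)$, and set
$$\xi^R(\varphi)=I(R>\tau_L)\varphi(R)-\int\frac{Y\varphi}{\pi(u-)}\,dG,\qquad \xi^C(\varphi)=(1-\Delta)\varphi(W)-\int\frac{Y\varphi}{\pi(u-)}\,dG_C .$$

### A.2 Proofs

#### Unbiasedness

**Proof of Lemma 1.** Write $I_s=I\{s(Z)=s\}$. By A.3,
$$
\begin{aligned}
\mathbb E\{I_sY(u)\phi(u)\}&=\pi(u-)\,\mu_{u,s}(\phi),\\
\mathbb E\{I_sI(R\in du)\phi(u)\}&=G(du)\,\mu_{u,s}(\phi),\\
\mathbb E\{I_s(1-\Delta)I(W\in du)\phi(u)\}&=G_C(du)\,\mu_{u,s}(\phi).
\end{aligned}\tag{S.1}
$$
Let $\varphi=\pi(u-)\{\mu_{u,s}(1)\phi-\mu_{u,s}(\phi)\}$, which is centered and vanishes at $u=\tau_L$. By Eq.(S.1),
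$$\mathbb E(\psi^R_{ij}|O_i)=\varphi(R_i),\qquad \mathbb E(\psi^R_{ji}|O_i)=-\int\frac{Y_i\varphi}{\pi(u-)}\,dG,$$
and both have mean zero. So $\psi^R$ is unbiased, with Hájek projection $\xi^R(\varphi)$. In the same way, $\psi^C$ is unbiased with projection $\xi^C(\varphi)$.

For the onset kernel, let $\nu_u(\phi)=\mathbb E\{Y_1(u)e^{\beta^{oT}Z}\phi(u)\}$ and $b(u,z)=\nu_u(1)\phi(u,z,u)-\nu_u(\phi)$, which is onset-centered. Then
$$\mathbb E(\psi^O_{ij}|O_i)=\int b\,dN_{12,i},\qquad \mathbb E(\psi^O_{ji}|O_i)=-\int b\,Y_{1i}h_{12}\,du.$$
Both have mean zero, and the projection is $\int b\,dM_{12}$. ∎

**Lemma 2.** *(a) $\mathcal N$ contains $\xi^R(\varphi_1)+\xi^C(\varphi_2)+\int b\,dM_{12}$ whenever $\varphi_1$ and $\varphi_2$ are centered, $b$ is onset-centered, and $\mathbb E\varphi_1^2(R)$, $\mathbb E(1-\Delta)\varphi_2^2(W)$ and $\mathbb E\int b^2dN_{12}$ are finite.*

*(b) Let $\dot\ell$ be the score of a submodel that is differentiable in quadratic mean and has $d\beta/d\theta=v$. Put $\xi=\mathbb E\{\Psi_{ij}(\beta^o)|O_i\}$ and $B=-\mathbb E\,\partial U(\beta^o)/\partial\beta^T$. Then $\mathbb E(\xi\dot\ell)=Bv$. Hence the covariance of any element of $\mathcal N$ with $\dot\ell$ depends only on $v$, and is zero if $v=0$.*

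**Proof.** (a) Consider the maps $\phi\mapsto\varphi$ and $\phi\mapsto b$ of the previous proof, for $u>\tau_L$. Each subtracts a conditional mean, and then multiplies by a function of the conditioning variables that is bounded and bounded away from zero. So each maps the span of the $\phi_l$ onto a dense subset of the centered, or onset-centered, functions in the relevant $L^2$ space.

The map $b\mapsto\int b\,dM_{12}$ is an isometry. By the Cauchy–Schwarz inequality and Eq.(S.1),
$$\mathbb E\left\{\int\frac{Y\varphi}{\pi(u-)}\,dG\right\}^2\le\frac{\mathbb E\{I(R>\tau_L)\varphi^2(R)\}}{\inf\pi}.$$
So $\xi^R$ is continuous, and likewise $\xi^C$. This proves (a).

(b) Differentiate the identity $\mathbb E_\theta\Psi_{ij}(\beta_\theta)=0$ of Lemma 1. This is allowed because the kernel and its derivatives in $\beta$ are bounded. The result is $2\mathbb E(\xi\dot\ell)-2Bv=0$. ∎

#### Efficiency

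**Proof of Theorem 1.**

*Step 1: a space containing the scores.* Multiply the density of $Z$ by $e^{\theta a_0(z)}$ and renormalize it, and multiply each hazard $h_k$ by $e^{\theta a_k}$. Here $a_0(z)$, $a_{13}(u,z)$ and $a_{23}(u,z,t)$ are arbitrary bounded functions, and $a_{12}$ is $v^Tz$ plus a bounded function of age. This submodel has $d\beta/d\theta=v$ and score $D(W)-\mathbb ED(W)$, where
$$D(u)=a_0(Z)+\sum_k\int_0^ua_k\,dM_k^*.$$
We may also reweight the population law of $(s(Z),R)$ so that its sampled law stays fixed. This preserves A.1–A.4, and the score becomes
$$\dot\ell=D(R)-\mathbb E\{D(R)\mid s(Z),R\}+\sum_k\int a_k\,dM_k.\tag{S.2}$$

Let $\mathcal H$ be the space of variables
$$\zeta=w(R)+\sum_k\int b_k\,dM_k,$$
where $w$ is centered, $b_{12}$ and $b_{13}$ are functions of $(u,z)$, $b_{23}$ is a function of $(u,z,t)$, and
$$\mathbb E\zeta^2=\mathbb Ew^2(R)+\sum_k\mathbb E\int b_k^2\,dN_k<\infty.\tag{S.3}$$
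By the isometry in Eq.(S.3), $\mathcal H$ is closed. It contains all scores of the form (S.2).

*Step 2: a covariance formula.* For $\zeta\in\mathcal H$, let
$$J(u,x)=\mathbb E^*\left[\int_{(u,\tau_U]}w(r)I(T_2>r)\,G(dr)\ \Big|\ X(u)=x,\ T_2>u\right].$$
Write $J_2(u,z,t)$ for its value after onset at $t$, and $J_1(u,z)$ for its value in the healthy state. With $w_1$ denoting the value of $w$ in the healthy state,
$$J_2=\frac1{S_{23}(u)}\int_{(u,\tau_U]}S_{23}\,w\,dG,\qquad J_1=\frac1{S_1(u)}\left\{\int_{(u,\tau_U]}S_1w_1\,dG+\int_u^{\tau_U}S_1h_{12}\,J_2(t,z,t)\,dt\right\}.\tag{S.4}$$
The changes in $J$ caused by the three transitions at age $u$ are
$$\nabla_{12}J=J_2(u,z,u)-J_1,\qquad \nabla_{13}J=-J_1,\qquad \nabla_{23}J=-J_2.$$

Put $\kappa=J/\pi$, with $\kappa(\tau_U)=0$. Since $\mu_{u,s}(J)=\int_{(u,\tau_U]}\mu_{r,s}(w)\,G(dr)=0$, the function $\kappa$ is centered. By Jensen's inequality, both $\mathbb E^*\{J^2(u)I(T_2>u)\}$, for every $u$, and $\mathbb E^*\int_{\tau_L}^{\tau_U} J_2^2(u,Z,u)\,dN^*_{12}$ are at most $\alpha\mathbb Ew^2(R)$. This gives all the square integrability needed below.

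For the score (S.2), the orthogonality of the martingales and the centering of $w$ give
$$\alpha\,\mathbb E(\zeta\dot\ell)=\mathbb E^*\!\int w(r)I(T_2>r)D(r)\,G(dr)+\sum_k\mathbb E^*\!\int\pi\,a_kb_k\,dN_k^* .$$
In the first term, write $D(r)=D(\tau_L)+\sum_k\int_{\tau_L}^ra_k\,dM_k^*$, exchange the integrals, and condition on the history through age $u$. The jump part of $dM_k^*(u)$ is then multiplied by the value of $J$ after the transition. The compensator is multiplied by its value before the transition. Since $G\{\tau_L\}=\pi(\tau_L)$, we obtain
$$\alpha\,\mathbb E(\zeta\dot\ell)=\mathbb E^*\big[I(T_2>\tau_L)\,\{\pi(w+\kappa)D\}(\tau_L)\big]+\sum_k\mathbb E^*\!\int_{\tau_L}^{\tau_U}\pi\,a_k\,(b_k+\nabla_k\kappa)\,dN_k^*.\tag{S.5}$$

*Step 3: orthogonality conditions.* Let $\Lambda_0$ be the closed span of the scores (S.2) with $v=0$, and suppose that $\zeta\in\mathcal H$ is orthogonal to $\Lambda_0$. Taking the $a_k$ to be supported above $\tau_L$ in Eq.(S.5) shows that
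$$b_{13}=-\nabla_{13}\kappa,\qquad b_{23}=-\nabla_{23}\kappa,\qquad b:=b_{12}+\nabla_{12}\kappa\ \text{ is onset-centered}.\tag{S.6}$$

Next, use only $a_0$ and $a_{23}=a(z,t)I(u<\tau_L)$. Among the survivors at $\tau_L$,
$$D(\tau_L)=a_0(Z)-a(Z,T_1)\,I(T_1<\tau_L)\int_{T_1}^{\tau_L}h_{23}\,du.$$
Varying $a$ shows that $(w+\kappa)(\tau_L)=0$ for diseased survivors. Varying $a_0$ then shows the same for healthy survivors. Hence
$$(w+\kappa)(\tau_L)=0.\tag{S.7}$$

*Step 4: a pathwise identity.* Differentiating Eq.(S.4) shows that, within a fixed state,
$$dJ=-w\,dG-\sum_kh_k\nabla_kJ\,du,$$
where the sum is over the transitions out of that state. The product rule gives $dJ=\pi(u-)\,d\kappa+\kappa\,(dG-dG_C)$. Therefore
$$d\kappa=\frac{-(w+\kappa)\,dG+\kappa\,dG_C}{\pi(u-)}-\sum_kh_k\nabla_k\kappa\,du .$$
Integrate this along an observed path over $(R,W]$, and add the jumps $\nabla_k\kappa$ at the transitions. Almost surely, no transition occurs at an atom of $G$ or $G_C$. We get
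$$(1-\Delta)\kappa(W)-\kappa(R)=\int Y\,\frac{-(w+\kappa)\,dG+\kappa\,dG_C}{\pi(u-)}+\sum_k\int\nabla_k\kappa\,dM_k .$$
By Eq.(S.6), $\zeta=w(R)+\int b\,dM_{12}-\sum_k\int\nabla_k\kappa\,dM_k$. Substituting the last display and using Eq.(S.7) yields
$$\zeta=\xi^R(w+\kappa)-\xi^C(\kappa)+\int b\,dM_{12}.$$
So $\zeta\in\mathcal N$ by Lemma 2(a).

*Step 5: conclusion.* Let $\dot\ell_v$ be the score (S.2) with $a_{12}=v^Tz$ and all other functions zero. Let $\zeta$ be its residual after projection on $\Lambda_0$. Then $\zeta\in\mathcal H$ and $\zeta\perp\Lambda_0$, so $\zeta\in\mathcal N$. By Lemma 2(b), $\zeta$ is orthogonal to the whole nuisance tangent space, which contains $\dot\ell_v-\zeta$. Hence $\zeta=v^T\ell^{\rm eff}$. ∎

**Proof of Theorem 2.** Since $\sum_ll^{-2}<\infty$, the vector $\Psi_{ij}$ and its first two derivatives in $\beta$ are bounded near $\beta^o$, in Euclidean norm and uniformly in $m_n$. All bounds below are therefore uniform in $m_n$.

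Let $\Sigma=\mathbb E\xi^{\otimes2}$ and $\gamma_n=(\Sigma+\lambda_nI)^{-1}B$, so that $\|\gamma_n\|=O(\lambda_n^{-1})$. By Lemma 2(b), $B=\mathbb E\{\xi(\ell^{\rm eff})^T\}$. Thus the $r$th column of $\gamma_n$ minimizes
$$\mathbb E(\ell_r^{\rm eff}-\gamma^T\xi)^2+\lambda_n\|\gamma\|^2 .$$
By Theorem 1, a fixed vector $\gamma$ with finitely many nonzero entries makes the first term as small as we wish. Since $m_n\to\infty$ and $\lambda_n\to0$, the minimum tends to zero. Consequently,
$$\mathbb E\|\gamma_n^T\xi-\ell^{\rm eff}\|^2\to0,\qquad \gamma_n^TB\to\mathcal I^{\rm eff}.\tag{S.8}$$
The limit is nonsingular, by the first part of Corollary 1, whose proof does not use the present theorem.

The variables $\Psi_{ij}(\beta^o)-\xi_i-\xi_j$ are uncorrelated across distinct pairs, and each index lies in $2K_n$ pairs. Hence
$$U(\beta^o)=\frac1n\sum_{i=1}^n\xi_i+O_p\{(nK_n)^{-1/2}\}.\tag{S.9}$$
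The same decomposition for the derivative, with $\widetilde\beta-\beta^o=O_p(n^{-1/2})$, gives $\|\widehat B-B\|=O_p(n^{-1/2})$.

Given $O_i$, the vector $\widehat\xi_i(\beta^o)$ is an average of $2K_n$ independent bounded terms with mean $\xi_i$. So $\|\widehat\Sigma-\Sigma\|=O_p(K_n^{-1/2})$. Both ridge inverses have operator norm at most $\lambda_n^{-1}$, which implies
$$\|\widehat\gamma-\gamma_n\|=O_p(K_n^{-1/2}\lambda_n^{-2})=o_p(1).$$
Together with Eq.(S.8), this gives $\widehat{\mathcal I}\xrightarrow{p}\mathcal I^{\rm eff}$.

A Taylor expansion gives $U(\widetilde\beta)+\widehat B(\widetilde\beta-\beta^o)=U(\beta^o)+O_p(n^{-1})$. By Eqs.(2) and (S.9),
$$\widehat{\mathcal I}\sqrt n(\widehat\beta-\beta^o)=\frac1{\sqrt n}\sum_i\gamma_n^T\xi_i+O_p(\|\widehat\gamma-\gamma_n\|)+O_p(\lambda_n^{-1}K_n^{-1/2}).$$
Both remainders are $o_p(1)$. By Eq.(S.8), replacing $\gamma_n^T\xi_i$ with $\ell^{\rm eff}(O_i)$ also costs $o_p(1)$. ∎

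**Proof of Corollary 1.** Fix $v\ne0$ and let $a=v^T(Z-e_\pi)$. The PL score $\zeta=\int a\,dM_{12}$ belongs to $\mathcal N$, and $\mathbb E(\zeta\dot\ell_v)=\mathbb E\zeta^2=v^T\mathcal I^{PL}v$. Therefore
$$v^T(\mathcal I^{\rm eff}-\mathcal I^{PL})v=\mathbb E(v^T\ell^{\rm eff}-\zeta)^2\ge0 .$$

Suppose that equality holds. Then $\zeta$ is a limit of scores. Since $\psi^R$ does not contain $\beta$, Lemma 2 shows that $\zeta$ is orthogonal to $\xi^R(\varphi)$ for every bounded centered $\varphi$. Put $a_r(t)=a(t,Z)\Pr^*(R<t,\,C\ge r\mid Z)$. By the martingale property and A.3,
$$0=-\alpha\,\mathbb E\{\zeta\,\xi^R(\varphi)\}=\mathbb E^*\!\int_{(\tau_L,\tau_U]}I(T_2>r)\,\varphi(r)\left\{\int_{\tau_L}^ra_r\,dM_{12}^*\right\}\frac{G(dr)}{\pi(r-)} .$$
So, for $G$-almost every $r>\tau_L$, the term in braces is constant among the survivors of each stratum. By hypothesis, one $r$ can be chosen for all strata.

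Comparing a survivor with onset at $t$ to a healthy survivor with the same $Z$ gives $a_r(t)=-\int_t^ra_rh_{12}\,du$ for almost every $t\in(\tau_L,r)$. Grönwall's inequality gives $a_r=0$. The probability in $a_r(t)$ tends to $\pi(r-)>0$ as $t\uparrow r$. Hence $v^TZ=v^Te_\pi(t)$ almost surely for some $t$, which contradicts A.1. ∎

#### The Gain

In the next lemma, $t\in[\tau_L,\tau_U)$ and $z$ are fixed, $S=S_{23}(\cdot|z,t)$ and $h=h_{23}(\cdot|z,t)$.

**Lemma 3.** *The minimum in Eq.(3) is attained by a nonincreasing function $f$ with $0<f\le1$, which is measurable in $(t,u,z)$. The function $q=-f'/h$ satisfies*
$$\pi(u)S(u)q(u)=\int_{(u,\tau_U]}Sf\,dG,\qquad \Gamma(t)=\pi(t)q(t),\qquad 0\le q\le1/\inf\pi,\tag{S.10}$$
$$\int_{(t,\tau_U]}Sf^2\,dG_C+\int_t^{\tau_U}\pi Sh(f+q)^2\,du=\Omega(t).\tag{S.11}$$
*If $G$ has a density $g$ above $t$, then $x=\pi q/f$ solves*
$$-x'=g-hx-hx^2/\pi,\qquad x(\tau_U)=0,\qquad x(t)=\Gamma(t).\tag{S.12}$$

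**Proof.** The Volterra equation
$$\widetilde f(u)=1+\int_u^{\tau_U}\frac{h(r)}{\pi(r)S(r)}\int_{(r,\tau_U]}S\widetilde f\,dG\,dr$$
has a bounded nonnegative kernel. Its Neumann series converges uniformly to a measurable, positive and nonincreasing solution. Put $f=\widetilde f/\widetilde f(t)$. Differentiation gives the first identity in Eq.(S.10), and hence the bound on $q$.

By Fubini's theorem, for every absolutely continuous $\chi$,
$$\int_{(t,\tau_U]}Sf\chi\,dG+\int_t^{\tau_U}\frac{\pi S}{h}f'\chi'\,du=\chi(t)\,\pi(t)q(t).$$
Taking $\chi(t)=0$ shows that $f$ minimizes the convex functional in Eq.(3). Taking $\chi=f$ gives $\Gamma=\pi(t)q(t)$.

For Eq.(S.11), note that $Sh(f+q)^2=-(Sf^2)'+Shq^2$. Integration by parts, with $\pi(\tau_U)=0$, gives
$$-\int_t^{\tau_U}\pi\,(Sf^2)'\,du=\pi(t)+\int_{(t,\tau_U]}Sf^2\,(dG-dG_C),$$
and Eq.(S.11) follows. Finally, differentiating $x=(Sf)^{-1}\int_u^{\tau_U}Sfg\,dr$ gives Eq.(S.12). ∎

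**Proof of Theorem 3.** Fix $v$, and put $a(t,z)=v^T\{z-e_\Omega(t)\}$ and $Q=v^TA[\Omega]v$. Write $Q=Q_\pi+Q_\Gamma$ according to $\Omega=\pi+\Gamma$, keeping the same $a$ in both parts. Let $f_t$ and $q_t$ be the functions of Lemma 3.

*Upper bound.* For $t<\tau_L$, set $a=v^Tz$ and fix $\delta>0$. Let $f_t(u)=\{1-(u-t)/\delta\}_+$ if $t<\tau_L-\delta$, and $f_t=1$ otherwise. In both cases $q_t=-f_t'/h_{23}$.

Consider the submodel of Step 1 above, without reweighting, with
$$a_0=0,\qquad a_{12}=a,\qquad a_{13}=-a\,h_{12}/h_{13},\qquad a_{23}=a(t,z)\,q_t(u).$$
The two compensators in the healthy state cancel, and $\int_t^uq_th_{23}=1-f_t(u)$. Hence
$$D(W)=\Delta_1\,a(V,Z)\{f_V(W)+\Delta\,q_V(W)\}-\Delta_2\,(a\,h_{12}/h_{13})(V,Z).$$
By Theorem 1 and Lemma 2(b), this variable has covariance $v^T\mathcal I^{\rm eff}v$ with $v^T\ell^{\rm eff}$. So $v^T\mathcal I^{\rm eff}v\le\mathbb ED^2(W)$.

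After an onset at $t$, a censored exit has law $S_{23}\,dG_C$ and an observed death has density $\pi S_{23}h_{23}$. By Eq.(S.11), onsets after $\tau_L$ therefore contribute exactly $Q$ to $\mathbb ED^2(W)$. Onsets before $\tau_L-\delta$ contribute zero, and the remaining onsets contribute $O(\delta)$. Letting $\delta\to0$,
$$v^T\mathcal I^{\rm eff}v\le Q+\frac1\alpha\,\mathbb E^*\!\int_{\tau_L}^{\tau_U}\pi S_1a^2\,\frac{h_{12}^2}{h_{13}}\,du\le(1+\varepsilon_1)Q.\tag{S.13}$$

*Lower bound.* Let $o_u(t)=S_1(t)h_{12}(t)S_{23}(u|z,t)/S_1(u)$, so that $\int_{\tau_L}^uo_u\,dt\le\varrho$. Define
$$w_1(u)=-\int_{\tau_L}^uo_u(t)\,a(t)f_t(u)\,dt,\qquad \kappa_1(u)=-\int_{\tau_L}^uo_u(t)\,a(t)q_t(u)\,dt .$$
Let $w$ equal $w_1$ in the healthy state, $a(t)f_t(u)$ after an onset at $t\ge\tau_L$, and zero after an earlier onset. Then $\mathbb E^*\{w(u)I(T_2>u)|Z\}=0$. So $w$ is centered, and the same identity holds for $J$.

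By Eqs.(S.4) and (S.10), $\kappa=a(t)q_t(u)$ after an onset at $t\ge\tau_L$, and $\kappa=0$ after an earlier one. The identity for $J$ then gives $\kappa=\kappa_1$ in the healthy state. Define $\zeta\in\mathcal H$ by this $w$ and
$$b_{12}=a+\kappa_1,\qquad b_{13}=\kappa_1,\qquad b_{23}=a(t)q_t(u)I(t\ge\tau_L).$$
Then Eq.(S.7) holds, and Eq.(S.6) holds with $b=a\Omega/\pi$. By Eq.(S.5), $\zeta\perp\Lambda_0$ and $\mathbb E(\zeta\dot\ell_v)=Q$. The Cauchy–Schwarz inequality gives
$$v^T\mathcal I^{\rm eff}v\ge Q^2/\mathbb E\zeta^2.\tag{S.14}$$

By Eqs.(3) and (S.3),
$$\mathbb E\zeta^2=Q+\frac1\alpha\,\mathbb E^*\left[\int S_1w_1^2\,dG+\int\pi S_1(h_{12}+h_{13})\kappa_1^2\,du+2\int\pi S_1h_{12}\,a\,\kappa_1\,du\right].\tag{S.15}$$
Again by Cauchy–Schwarz,
$$w_1^2\le\varrho\int o_u\,a^2f_t^2\,dt,\qquad \kappa_1^2\le\int\frac{o_u}{h_{23}}\,dt\int o_u\,a^2q_t^2\,h_{23}\,dt .$$
After integration, the right-hand sides reproduce the two terms of Eq.(3). So the first two terms in the brackets of Eq.(S.15) contribute at most $\varrho\max\{1,\sup(h_{12}+h_{13})/h_{23}\}\,Q_\Gamma$. The third contributes at most $2\{Q_\pi Q_\Gamma\,\varrho\sup(h_{12}/h_{23})\}^{1/2}$. Since $2(Q_\pi Q_\Gamma)^{1/2}\le Q$, we obtain $\mathbb E\zeta^2\le(1+\varepsilon_2)Q$. ∎

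**Proof of Corollary 2.** On $[t,r_1]$, let $F=x+x^2/\pi$. By Lemma 3, $F(r_1)=0$, $F(t)=\Omega(\Omega-\pi)/\pi$, and $F'=(1+2x/\pi)(hF-g)$.

Let $H(u)=g\int_u^{\rho}S\,dr/S(u)$, with $\rho=r_1$ in part (a) and $\rho=\infty$ in part (b). We may assume that $H$ is finite. Then $H'=hH-g$, so
$$(F-H)'-(1+2x/\pi)\,h\,(F-H)=(2x/\pi)(hH-g).$$

If $h$ is nondecreasing, then $hH\le g$ and $(F-H)(r_1)=0$. After multiplication by an integrating factor, $F-H$ is nonincreasing, so $F(t)\ge H(t)=\pi_P$.

If $h$ is nonincreasing, then $hH\ge g$ and $(F-H)(r_1)\le0$. The same argument gives $F(t)\le H(t)$. ∎

**Proof of Theorem 4.** The claim for $\mathcal I^{PL}=A[\pi]$ follows from Eq.(5).

For small $c$, there are constants $0<c_1<c_2$, independent of $(t,z,c)$, with the following property. The right-hand side of the differential equation (S.12) exceeds $c_1$ when $0\le x\le c_1\sqrt c$, and is negative when $x\ge c_2\sqrt c$. Solving backward from $\tau_U$ gives
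$$c_1\min(\sqrt c,\ \tau_U-u)\le x(u)\le c_2\sqrt c .$$
Since $-f_t'/f_t=hx/\pi$ and $q_t=f_tx/\pi$, there is a constant $c_3$ such that
$$f_t(u)\le c_3\,e^{-(u-t)/(c_3\sqrt c)},\qquad q_t(u)\le c_3\,f_t(u)/\sqrt c .$$
So $w_1=O(\sqrt c)$ and $\kappa_1=O(1)$, uniformly. As $\pi=O(c)$, the terms added to $Q$ in Eqs.(S.13) and (S.15) are $O(c)$. With Eq.(S.14), this yields
$$\mathcal I^{\rm eff}=A[\Omega]+O(c).$$

It remains to find the limit of $\Omega/\sqrt c$. Fix $t\in(\tau_L,\tau_U)$ and $L>0$, and put $y(\sigma)=x(t+\sigma\sqrt c)/\sqrt c$ for $\sigma\in[0,L]$. Then $0\le y\le c_2$, and by Eqs.(5) and (S.12),
$$-y'=g(t)-h_+(t)\,y^2/g(t)+o(1)$$
uniformly on $(0,L]$. By Grönwall's inequality, $y(0)$ is within $o(1)$ of the value at zero of the solution to the limiting equation with the same terminal value $y(L)$. As $L\to\infty$, that value tends to $g(t)/\sqrt{h_+(t)}$, uniformly over terminal values in $[0,c_2]$.

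Hence $\Omega/\sqrt c\to g/\sqrt{h_+}$ pointwise and boundedly. Since $A[\Omega]=\sqrt c\,A[\Omega/\sqrt c]$ and $\alpha$ is bounded away from zero, dominated convergence completes the proof. ∎

#### The Counterexample

**Proof of Proposition 1.** Let $Z$ be Bernoulli$(1/2)$, $h_{12}=h_{13}=1$ and $h_{23}(u|z,t)=1+zI(u>1)$. Independently, let $R$ equal $0$ with probability $1/2$ and be uniform on $(0,1)$ otherwise. Let $C=2$, so that the KG pseudolikelihood has no censoring terms. Because $R\le1$, the vector $(R,V,\Delta_1,\Delta_2)$ is independent of $Z$ in the sample. The PL and Breslow estimators for transitions 12 and 13 are consistent.

Let $y_z(u)$ be the probability of being at risk for transition 23 with $Z=z$. The normalized PL score for this transition, at coefficient $\eta$, is monotone in $\eta$ and converges to
$$\int_0^2\frac{y_0y_1}{y_0+y_1e^\eta}\,\{1+I(u>1)-e^\eta\}\,du .$$
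This limit is strictly decreasing, positive at $0$ and negative at $\log2$. So the fitted coefficient converges to some $\eta>0$.

On $[0,1]$ we have $y_0=y_1$, and the Breslow estimator converges uniformly to $2u/(1+e^\eta)$. Away from zero this follows from the Glivenko–Cantelli theorem. On $[0,\epsilon]$, the estimator is at most an $O_p(1)$ multiple of the Nelson–Aalen estimator, whose mean is at most $\epsilon$.

Let $\sigma$ be the logistic function, and put
$$m_l=\Delta_{1l}-V_l,\qquad d_l=\frac{2\{(R_l-V_i)_+-(R_l-V_j)_+\}}{1+e^\eta},\qquad l=i,j.$$
Let $I_{ij}=I(R_i<V_j)^{1-\Delta_{1j}}I(R_j<V_i)^{1-\Delta_{1i}}$ indicate a valid pair. Inserting the limits into Eqs.(5)–(7) of KG, the pairwise score at $\beta=0$ has kernel
$$I_{ij}\,(Z_i-Z_j)(m_i-m_j)\,\sigma\big(e^{\eta Z_i}d_i-e^{\eta Z_j}d_j\big).$$
Averaging over $(Z_i,Z_j)$ gives
$$\tfrac14\,I_{ij}\,(m_i-m_j)\,\{\sigma(e^\eta d_i-d_j)-\sigma(d_i-e^\eta d_j)\}.$$

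By symmetry, assume that $V_i\le V_j$. Then $d_i,d_j\ge0$, so the term in braces is nonnegative. It is positive exactly when $V_i<V_j$ and $V_i<\max(R_i,R_j)$. For a valid pair, this event forces $\Delta_{1i}=1$, and then $m_i-m_j=1-\Delta_{1j}+V_j-V_i>0$. Valid pairs of this kind have positive probability.

The pairwise score at zero therefore converges to a positive constant. Its derivative is bounded by a constant near zero, with probability tending to one. So for some $\delta>0$, with probability tending to one, it has no root in $(-\delta,\delta)$. ∎
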